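# The cost of correct variable selection in semiparametric linear regression with censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized Gehan, log-rank and Buckley-James estimators are usually justified by showing that they behave like the fit of the true submodel. We show that, under censoring, this fit can have larger asymptotic model error than the fit which keeps every noise variable, and we determine the worst case. Suppose that each failure is observed with conditional probability at least $\pi\in(0,1)$. Over smooth error laws, bounded designs of any fixed dimension and conditionally independent censoring, the supremum of the ratio of the two errors is $(1+\sqrt\pi)^4/\{8\sqrt\pi(1+\pi)\}$ for the Gehan statistic, $(1+\pi)^4/\{8\pi(1+\pi^2)\}$ for the log-rank statistic, and infinite for the Buckley-James statistic. For each statistic and each $\pi$, we also construct a model in which the LASSO, SCAD and hard thresholding penalties increase the asymptotic model error at every penalty level of order $n^{-1/2}$. Finally, we find the worst ratio for each fixed smooth error law when the statistics are untruncated and the amount of censoring is unrestricted.

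KEY WORDS: Accelerated failure time model; Kantorovich inequality; Model error; Oracle property; Rank regression; Survival analysis.

## 1 Introduction

One reason for removing unimportant variables from a regression is to improve prediction. Consider the linear model

$$Y_i=\beta_0^TX_i+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where the errors have an unspecified distribution $F$, and the $d$ predictors have mean zero and covariance matrix $\Sigma$. The response is censored by $C_i$, so that we observe $\min(Y_i,C_i)$, $\Delta_i=I(Y_i\le C_i)$ and $X_i$. The part of the prediction error due to estimating $\beta_0$ is the model error

$$\mathrm{ME}(\hat\beta)=(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0).$$

Johnson (2008) set out to reduce this quantity by penalizing weighted log-rank and Buckley-James estimating functions. His Theorem 1 is an *oracle property* in the sense of Fan and Li (2001): the penalized rank estimator has the same limit law as the fit of the true submodel. Johnson, Lin and Zeng (2008) treated general estimating functions, including that of Buckley and James. Penalized Gehan estimators were developed further by Cai, Huang and Tian (2009) and Xu, Leng and Ying (2010).

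These results leave open whether selection lowers the model error. Johnson examined the error relative to the full model by simulation, with the true submodel as the ideal. He also observed, in his Section 7, that the arguments of Huang (2003) and Rosset and Zhu (2004) do not carry over to censored data. Those authors showed that the LASSO predicts better than least squares over some range of penalties.

Two lines of earlier work give reasons for caution. Leeb and Pötscher (2008) showed that sparse estimators have unbounded maximal scaled risk. Their phenomenon comes from small coefficients which drift with $n$ and are wrongly deleted, whereas our coefficients are fixed and only noise is deleted. Closer to our subject, Jun and Pinkse (2009) showed that irrelevant regressors can lower the variance of the other least squares coefficients under heteroscedasticity. In their setting the true submodel still has the smaller total model error (Remark 1 below), and the errors in (1) are in any case homoscedastic.

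In this paper we show that censoring can reverse the comparison of total model errors. We give the largest possible reversal for each of Johnson's three statistics, by proving upper bounds which depend on neither the error law nor the dimension and constructing examples which approach them. The same construction shows that the Huang-Rosset-Zhu property fails at the leading order $n^{-1}$. The estimators are described in Section 2 and the results are stated in Section 3. Section 4 contains the examples and Section 5 some remarks. The remaining proofs are in the appendices.

## 2 Methods

### 2.1 Weighted log-rank and Buckley-James statistics

Let $e_i(\beta)=\min(Y_i,C_i)-\beta^TX_i$, and let $\tau\le\infty$ be an upper limit for the residuals. The weighted log-rank estimating function is

$$U(\beta)=\sum_{i=1}^n\Delta_iI\{e_i(\beta)\le\tau\}\,\hat w\{e_i(\beta),\beta\}\,[X_i-\tilde X\{e_i(\beta),\beta\}],$$

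where $\tilde X(t,\beta)$ is the average of $X_j$ over the subjects with $e_j(\beta)\ge t$. The Gehan weight $\hat w$ is the proportion of such subjects, and the log-rank weight is one.

The Buckley-James function is $U(\beta)=-\sum_i(X_i-\bar X)\hat e_i(\beta)$. Here $\hat e_i(\beta)=\min\{e_i(\beta),\tau\}$ if $\Delta_i=1$. Otherwise it is the Kaplan-Meier estimate of the mean of $\min(\epsilon,\tau)$ given $\epsilon>e_i(\beta)$.

Write $f$, $\bar F=1-F$ and $h=f/\bar F$ for the density, survivor function and hazard of the errors. Let $R=C-\beta_0^TX$. For $t\le\tau$, define

$$G_x(t)=\mathrm{pr}(R\ge t\mid X=x),\qquad G(t)=E\{G_X(t)\},\qquad V(t)=G(t)\,\mathrm{cov}(X\mid R\ge t),$$

and set all three to zero for $t>\tau$. The slope and variance matrices are

$$A=\int wV\,\frac{h'}{h}\,dF,\qquad B=\int w^2V\,dF. \tag{2}$$

The limiting weight is $w=G\bar F$ for Gehan and $w=1$ for log-rank. For Buckley-James it is $w=M/\bar F$, where $M(t)=\int_t^\tau\bar F(s)\,ds$. These are the matrices in Section 3 of Johnson (2008), who displays the Buckley-James pair with $\tau=\infty$.

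They govern the estimators through the standard expansion

$$n^{-1/2}U(\beta_0+n^{-1/2}u)=n^{-1/2}U(\beta_0)+Au+o_p(1),\qquad n^{-1/2}U(\beta_0)\to_dN(0,B), \tag{3}$$

which is uniform for $u$ in bounded sets. For finite $\tau$ this is due to Tsiatis (1990) and Ritov (1990); Ying (1993) treats rank statistics with $\tau=\infty$. Theorems 1 and 3 below are statements about the matrices (2). Only Theorem 2 uses (3), in models with finite $\tau$, finitely many covariate values, smooth densities and errors with a Gaussian left tail.

### 2.2 Relative model error

Suppose that the first $d_N\ge1$ coefficients are non-zero and the other $d_Z\ge1$ are zero. The full estimator $\hat\beta_F$ is a $\sqrt n$-consistent solution of $n^{-1/2}U(\beta)=o_p(1)$. The oracle estimator $\hat\beta_O$ solves the first $d_N$ equations in the same sense, with the other coefficients set to zero.

Let $H=A^{-1}$, and let $H_0$ be the inverse of the leading $d_N\times d_N$ block of $A$, bordered by zeros. The asymptotic covariance matrices of $\hat\beta_F$ and $\hat\beta_O$ are $HBH$ and $H_0BH_0$. By the *asymptotic model error* we mean the expectation of the limit law of $n\,\mathrm{ME}$. The relative model error of the oracle is therefore

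$$\mathrm{RME}=\frac{\mathrm{tr}(\Sigma H_0BH_0)}{\mathrm{tr}(\Sigma HBH)}. \tag{4}$$

Every procedure with the oracle property has this relative error.

### 2.3 Penalized statistics

The derivatives of the three penalties at $u\ge0$ are $q_\lambda(u)=\lambda$ for the LASSO, $2(\lambda-u)_+$ for hard thresholding, and $\min\{\lambda,(a_0\lambda-u)_+/(a_0-1)\}$ with $a_0>2$ for SCAD. Let $\lambda_n=o_p(1)$ be a non-negative, possibly data-dependent penalty level. A *penalized estimator* $\hat\beta_\lambda$ is any $\sqrt n$-consistent solution of

$$n^{-1/2}\{U(\hat\beta_\lambda)+n\hat b\}=o_p(1). \tag{5}$$

Here $\hat b_j=q_{\lambda_n}(|\hat\beta_{\lambda j}|)\,\mathrm{sgn}(\hat\beta_{\lambda j})$ for a non-zero coefficient. For a zero coefficient we use the usual subgradient condition $|\hat b_j|\le q_{\lambda_n}(0)$.

## 3 Asymptotic Results

A model is *regular* if it satisfies conditions A1-A3 in Appendix 1. Let $\mathcal M(\pi)$ be the class of regular models, of any dimension, in which

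$$\mathrm{pr}(\Delta=1,\ \epsilon\le\tau\mid X)\ge\pi\quad\text{almost surely}.$$

Let $\mathcal M_I(\pi)$ be the subclass in which $C$ is independent of $X$. Define

$$\Psi(x)=\frac{(1+\sqrt x)^4}{8\sqrt x\,(1+x)}=\left\{1-\left(\frac{1-\sqrt x}{1+\sqrt x}\right)^4\right\}^{-1},$$

and note that $\Psi(x)=\Psi(1/x)$.

**Theorem 1.** *For every $\pi\in(0,1)$, the supremum of* RME *is as follows.*

| Class | Gehan | log-rank | Buckley-James |
|---|---|---|---|
| $\mathcal M_I(\pi)$ | $\Psi(\pi)$ | $\Psi(\pi)$ | $\infty$ |
| $\mathcal M(\pi)$ | $\Psi(\pi)$ | $\Psi(\pi^2)$ | $\infty$ |

*The rank entries are unchanged if the errors are required to have an increasing hazard. The Buckley-James entries are unchanged if the errors are required to be a mixture of two normal distributions.*

*Remark 1.* It is immediate from (4) that $\mathrm{RME}\le1$ if $A$ is proportional to $\Sigma$, as in least squares with or without heteroscedasticity. The same holds if $A$ is proportional to $B$, as in likelihood estimation. In contrast, every entry in Theorem 1 exceeds one. The rank statistics nevertheless enjoy strong protection. At $\pi=0.5$, $0.1$ and $0.01$, the bound $\Psi(\pi)$ is $1.001$, $1.08$ and $1.81$, while $\Psi(\pi^2)$ is $1.01$, $1.81$ and $13.0$. The Buckley-James statistic has no finite bound even when every subject has a 99% chance of being uncensored.

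*Remark 2.* The rank bounds also control the variance under any closed, proper convex penalty $P$. Let $u(y)$ minimize $u^TAu/2-y^Tu+P(u)$, with $y\sim N(0,B)$; this is the form of the limit in Knight and Fu (2000). Since $A^{1/2}u$ is a proximal map of $A^{-1/2}y$, the function $u$ is Lipschitz, and its Jacobian $\dot u$ is symmetric with $0\le\dot u\le H$ almost everywhere. The Gaussian Poincaré inequality gives $\mathrm{tr}\{\Sigma\,\mathrm{cov}(u)\}\le E\,\mathrm{tr}(\Sigma\dot uB\dot u)$. By Lemmas 1 and 2 in Appendix 2, this is at most $\mathrm{tr}(\Sigma HBH)$ times the entry in Theorem 1.

One might hope to avoid the loss by a milder or better tuned penalty. The next theorem shows that this need not be possible.

**Theorem 2.** *Fix one of the three statistics, $\pi,\delta\in(0,1)$, and a number $r_0>1$ below the supremum for $\mathcal M_I(\pi)$ in Theorem 1. There is a model in $\mathcal M_I(\pi)$, with predictors of mean zero and variance one, in which the following results hold for all penalized estimators as defined in Section 2.3.*

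*(i) $\liminf_n\mathrm{pr}\{\mathrm{ME}(\hat\beta_O)>r_0\,\mathrm{ME}(\hat\beta_F)\}\ge1-\delta$.*

*(ii) For each of the three penalties, if $\sqrt n\lambda_n$ tends to a constant $\ell\in(0,\infty)$, then $\hat\beta_\lambda$ has strictly larger asymptotic model error than $\hat\beta_F$.*

*(iii) For the LASSO, every rule for choosing $\lambda_n$ and every $\ell_0>0$,*

$$\limsup_n\ \mathrm{pr}\{\sqrt n\lambda_n\ge\ell_0\ \text{ and }\ \mathrm{ME}(\hat\beta_\lambda)\le\mathrm{ME}(\hat\beta_F)\}\le\delta .$$

*(iv) For each of the three penalties and every rule for choosing $\lambda_n$,*

$$\limsup_n\ \mathrm{pr}\{\hat\beta_\lambda\text{ has at least }\delta d_Z\text{ zeros and }\mathrm{ME}(\hat\beta_\lambda)\le\mathrm{ME}(\hat\beta_F)\}\le\delta .$$

*Remark 3.* The rules in (iii) and (iv) may even use $\beta_0$, so the difficulty does not lie in any particular cross-validation statistic. The dimension of the model depends on $\delta$ but is fixed as $n\to\infty$. The theorem does not order estimators with $\sqrt n\lambda_n\to0$, whose model errors differ from that of $\hat\beta_F$ by $o_p(n^{-1})$.

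Our last result fixes the error law and drops the bound on the conditional censoring probability. Define

$$a(c)=\int_{-\infty}^{\min(c,\tau)}w\,\frac{h'}h\,dF,\qquad b(c)=\int_{-\infty}^{\min(c,\tau)}w^2\,dF. \tag{6}$$

Both functions are positive (Appendix 1). For the log-rank and Buckley-James statistics they do not involve the censoring law, and we put $\kappa_F=\sup(b/a)/\inf(b/a)$. Let $K(\kappa)=(1+\kappa)^2/(4\kappa)$ be the Kantorovich constant, with $K(\infty)=\infty$.

**Theorem 3.** *Fix $F$ satisfying A1, and consider all regular models with this error law and $\tau=\infty$.*

*(i) For the log-rank and Buckley-James statistics, $\sup\mathrm{RME}=K(\kappa_F)$. The supremum is unchanged if $C$ is required to be independent of $X$ and the overall censoring rate to be below a given positive number.*

*(ii) This supremum equals one if and only if $F$ is extreme value (log-Weibull) in the log-rank case, and if and only if $F$ is normal in the Buckley-James case.*

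*(iii) For the Gehan statistic, $\sup\mathrm{RME}=\infty$ for every $F$, even with $C$ independent of $X$.*

*(iv) For normal $F$, both rank statistics have $\sup\mathrm{RME}=\infty$ under the two restrictions in (i).*

*Remark 4.* For logistic errors and the log-rank statistic, $b=F$ and $a=F-F^2/2$, so the supremum is $9/8$. The matrices (2) converge as $\tau\to\infty$, by dominated convergence. Hence each value in Theorem 3 is also approached by models with large finite $\tau$.

## 4 Examples

### 4.1 Stratified models

Let $g$ be a stratum label taking finitely many values with probabilities $p_g>0$. Attach to the strata distinct numbers $c_g$ and positive semidefinite $2\times2$ matrices $N_g$ whose sum is positive definite. Let $C^\circ$ have a smooth bounded density, and let $\zeta_1,\ldots,\zeta_k$ be pairs of random signs. All of these variables are mutually independent. Put

$$J=E(c_g)-c_g,\qquad W_i=(N_g/p_g)^{1/2}\zeta_i,\qquad Y=J+\epsilon,\qquad C=C^\circ+E(c_g).$$

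The unimportant predictors are $W_{12},\ldots,W_{k2}$. The important predictors are $W_{11},\ldots,W_{k1}$ and

$$X_0=\sigma_0^{-1}\Big(J-k^{-1}\sum_iW_{i1}\Big),$$

where $\sigma_0$ is chosen to give unit variance. Thus $Y=\sigma_0X_0+k^{-1}\sum_iW_{i1}+\epsilon$. The censoring variable is independent of the predictors, and $R=C^\circ+c_g$.

Model error is unaffected by a linear change among the important predictors, so we calculate with $(J,W_1,\ldots,W_k)$. Because of the random signs, $\Sigma$, $A$ and $B$ are then block diagonal. They consist of a scalar block for $J$ and $k$ copies of

$$\Sigma_*=\sum_gN_g,\qquad A_*=\sum_ga_gN_g,\qquad B_*=\sum_gb_gN_g, \tag{7}$$

where $a_g=E\,a(C^\circ+c_g)$ and $b_g=E\,b(C^\circ+c_g)$, with $g$ held fixed. Neither these numbers nor the block for $J$ depend on $k$ or on the $N_g$.

For a $2\times2$ triple $(\Sigma,A,B)$ whose first coordinate is the important one, let $r$ denote the ratio (4), and let

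$$\theta=-\frac{\mathrm{tr}\{\Sigma H_0B(H-H_0)\}}{\mathrm{tr}\{\Sigma(H-H_0)B(H-H_0)\}}.$$

As $k\to\infty$, the RME of the stratified model tends to the value of $r$ for (7). The number $\theta$ measures how far the error in the noise coefficient cancels the error in the important coefficient. It is needed for Theorem 2.

Both $r$ and $\theta$ are continuous wherever $A$ is positive definite and their denominators are positive. They are unchanged if any of the three matrices is multiplied by a positive constant, or if the two predictors undergo an invertible lower triangular transformation. When $A=I$,

$$r=\frac{\Sigma_{11}B_{11}}{\Sigma_{11}B_{11}+2\Sigma_{12}B_{12}+\Sigma_{22}B_{22}},\qquad\theta=-\frac{\Sigma_{12}B_{12}}{\Sigma_{22}B_{22}}.$$

### 4.2 Two limiting configurations

Let $s>0$ and write $v^{\otimes2}=vv^T$.

*Type I.* Given $\kappa>1$, put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and

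$$N_1=\tfrac12(1+\rho)\,(1,-s)^{\otimes2},\qquad N_2=\tfrac12(1-\rho)\,(1,s)^{\otimes2}. \tag{8}$$

Take $A=I$ and

$$\Sigma=N_1+N_2=\begin{pmatrix}1&-\rho s\\-\rho s&s^2\end{pmatrix},\qquad B=N_1+\kappa N_2=\sqrt\kappa\begin{pmatrix}1&\rho s\\\rho s&s^2\end{pmatrix}.$$

Then $r=(1-2\rho^2s^2+s^4)^{-1}$ and $\theta=\rho^2/s^2$. As $s\uparrow\rho$, we have $\theta>1$ and $r\to\Psi(\kappa)$.

*Type II.* Given $\kappa\ge1$, put $\rho=(\kappa-1)/(\kappa+1)$ and $P_\pm=\frac12(1,\pm1)^{\otimes2}$. Take $A=P_-+P_+=I$. Let $\Sigma$ and $B$ be $\kappa P_-+P_+$ and $(1,s)^{\otimes2}$, in either order. Then $r=(1-2\rho s+s^2)^{-1}$ and $\theta=\rho/s$. As $s\to\rho$, we have $r\to K(\kappa)$, and $\theta>1$ whenever $s<\rho$.

### 4.3 Rank statistics with independent censoring

We use errors which are standard normal except in the upper tail. Write $\phi$, $\Phi$ and $h_\Phi$ for the normal density, distribution function and hazard. Let $\psi$ be smooth and non-decreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to one on $[1,\infty)$. Take the increasing hazard

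$$h(t)=h_\Phi(t)+L\psi(t-t_0),\qquad\tau=t_0+1. \tag{9}$$

Use three equally likely strata and a bounded $C^\circ\ge0$. Choose $t_0$ so that $R<t_0$ in strata 1 and 2, and put $c_3=\tau+1$. Then $a_1,a_2,b_1,b_2$ do not depend on $L$, and $b_3\le1$.

Formula (A.1) in Appendix 1 gives $a_3\ge p_3\int_{-\infty}^\tau f^2$ for both statistics. As $L\to\infty$, the probability $1-\Phi(t_0)$ concentrates in arbitrarily short intervals to the right of $t_0$. Hence $a_3\to\infty$ by the Cauchy-Schwarz inequality.

Take $N_1,N_2$ from (8) with $\kappa=b_2/b_1$, and let $N_3=a_3^{-1/2}I$. As $L\to\infty$,

$$\Sigma_*\to N_1+N_2,\qquad a_3^{-1/2}A_*\to I,\qquad b_1^{-1}B_*\to N_1+\kappa N_2. \tag{10}$$

This is Type I. It remains to make $b_2/b_1$ close to $1/\pi$.

For the log-rank statistic, let $C^\circ$ be supported on $[0,\sigma]$, and take $c_1=\Phi^{-1}(\pi)$ and $c_2=T$ large. Every stratum has event probability at least $\pi$. Also $b_g=E\,\Phi(C^\circ+c_g)$ for $g=1,2$, so $b_2/b_1\to1/\pi$ as $\sigma\to0$ and $T\to\infty$.

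For the Gehan statistic, fix $\pi'\in(\pi,1)$ and let $C'$ have a smooth density supported on $[0,1]$. Let $C^\circ=C'+2T$ with probability $\pi'$, and $C^\circ=C'$ otherwise. Take $c_1=-T$ and $c_2=T$. Every event probability is at least $\pi'\Phi(T)$, which exceeds $\pi$ for large $T$. As $T\to\infty$, the survivor functions of $R$ in strata 1 and 2 tend pointwise to $\pi'$ and 1, and $G$ tends to a positive constant. Hence $b_2/b_1\to1/\pi'$, and we let $\pi'\downarrow\pi$.

In both cases we obtain stratified models in $\mathcal M_I(\pi)$ with $r$ arbitrarily close to $\Psi(\pi)$ and with

$$\theta>1,\qquad A_*-2\Sigma_*\ \text{positive definite}. \tag{11}$$

### 4.4 The log-rank statistic with covariate-dependent censoring

Two predictors suffice here. Keep $C'$, $\pi'$ and (9), with $T$ large and $t_0=T+2$. Use four strata, with $R$ distributed as follows.

| $g$ | Probability | $R$ |
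|---|---|---|
| 0 | $1-\eta-2\eta^2$ | $\Phi^{-1}(\pi)+\sigma C'$ |
| 1 | $\eta$ | $C'+T$ with probability $\pi'$, otherwise $C'-T$ |
| 2 | $\eta^2$ | $C'+T$ |
| 3 | $\eta^2$ | $C'+\tau+1$ |

Each stratum has event probability at least $\pi$. Let $G_g$ be the survivor function of $R$ in stratum $g$. With an independent random sign $\zeta_0$, define

$$Q_1=\{\eta(1-\eta)\}^{-1/2}\{I(g=1)-\eta\},\qquad Q_2=\eta^{-1}\zeta_0I(g=2).$$

The pair $(Q_1,Q_2)$ has identity covariance matrix. Its matrix $V(t)$ is diagonal, with entries

$$(1-\eta)^{-1}G_1(1-\eta G_1/G)\qquad\text{and}\qquad G_2.$$

Denote its matrices (2) by $\mathrm{diag}(a_1,a_2)$ and $\mathrm{diag}(b_1,b_2)$. They do not depend on $L$.

As $\eta\to0$, the first entry of $V$ tends boundedly to $G_1I(G_0>0)$. Indeed, once stratum 0 has left the risk set, $G\le\eta G_1+2\eta^2$, so stratum 1 has almost no one with whom to be compared. Letting next $\sigma\to0$ and $T\to\infty$ gives $b_1\to\pi\pi'$ and $b_2\to1$. We may therefore fix the parameters so that $\kappa=b_2/b_1$ is arbitrarily close to $\pi^{-2}$.

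Write the matrices (8) as $N_1=n_1^{\otimes2}$ and $N_2=n_2^{\otimes2}$. Let $a_3=a(\tau)$, $b_3=b(\tau)$ and $N_3=a_3^{-1/2}I$. With an independent pair of signs $\zeta_1$, put

$$X=Q_1n_1+Q_2n_2+\eta^{-1}I(g=3)N_3^{1/2}\zeta_1,\qquad\beta_0=(1,0)^T,\qquad C=R+\beta_0^TX.$$

The matrices of this model are exactly (7), and (10) holds as before. Thus RME comes arbitrarily close to $\Psi(\pi^2)$ within $\mathcal M(\pi)$.

### 4.5 The Buckley-James statistic

Take

$$F(t)=(1-L^{-1/2})\Phi(t)+L^{-1/2}\Phi(t-L)$$

and any finite $\tau\ge L$. None of the estimates below depends on this choice of $\tau$. Use three equally likely strata with $C^\circ$ supported on $[0,1]$. Fix $c_2>c_1>\Phi^{-1}(\pi)$ and put $c_3=\tau+1$. For large $L$ the model belongs to $\mathcal M_I(\pi)$.

For $t\le L$,

$$L^{-1/2}(L-t-1)\le M(t)\le E(\epsilon-t)_+\le L^{1/2}+1+|t|.$$

Hence $L^{-1/2}M\to1$ locally uniformly as $L\to\infty$. By (A.1), $a=Mh+F$ on $(-\infty,\tau]$. It follows that $a_3=F(\tau)\le1$ and

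$$L^{-1/2}a_g\to\bar a_g=E\,h_\Phi(C^\circ+c_g),\qquad g=1,2.$$

Since $\bar F\ge1-\Phi$ everywhere and $f\le\phi$ on $(-\infty,L/2]$, the ratios $b_1/L$ and $b_2/L$ stay bounded. On the other hand, Fatou's lemma gives

$$\liminf_{L\to\infty}b_3/L\ge\int\phi\,(1-\Phi)^{-2}=\infty.$$

Take $N_1=P_-/\bar a_1$, $N_2=P_+/\bar a_2$ and $N_3=(L/b_3)^{1/2}(1,s)^{\otimes2}$. With $\kappa=\bar a_2/\bar a_1$,

$$\bar a_2\Sigma_*\to\kappa P_-+P_+,\qquad L^{-1/2}A_*\to I,\qquad(Lb_3)^{-1/2}B_*\to(1,s)^{\otimes2}.$$

This is Type II. The normal hazard is unbounded, so the choice of $c_2$ makes $\kappa$ as large as we wish. We obtain stratified models in $\mathcal M_I(\pi)$ which satisfy (11) and have arbitrarily large $r$.

## 5 Remarks

The oracle property of these estimators cannot be strengthened to a guarantee that selection lowers the model error. Over the classes considered here, the best available guarantee for the rank statistics is the factor in Theorem 1, and for the Buckley-James statistic there is none. The examples are designed to be extreme, and we do not suggest that large losses are typical.

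A common simulation design cannot exhibit the reversal in large samples. Suppose, as in Johnson (2008), that $X$ is multivariate normal and independent of $C$. Choose uncorrelated coordinates, the first proportional to $\beta_0^TX$ and the first $d_N$ spanning the important predictors. All coordinates but the first are independent of $R$. Then $\Sigma$, $A$ and $B$ are all diagonal, and $\mathrm{RME}<1$ for every error law.

The loss arises because deleting a variable also discards its estimating equation, which may carry information about the other coefficients. It can be avoided by projecting $\hat\beta_F$ onto the selected submodel in the metric $(HBH)^{-1}$, as in the least squares approximation of Wang and Leng (2007). For the true submodel this projection has covariance matrix at most $HBH$, so its relative error never exceeds one. The factors in Theorem 1 are thus also lower bounds on the largest improvement that can be made to the oracle estimators using the same statistics.

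## Appendix 1

### Regularity Conditions

A1. The density $f$ is positive and has bounded, continuous first and second derivatives. Its variance and its Fisher information $\mathcal I$ for location are finite.

A2. The subjects are independent and identically distributed, $\epsilon$ is independent of $(X,C)$, $X$ is bounded and $\Sigma$ is nonsingular. The conditional density of $C$ given $X$ is bounded.

A3. $G(t)>0$ for every finite $t\le\tau$.

We record two consequences. First, $h'/h=f'/f+h$ and $h(t)=-E\{(f'/f)(\epsilon)\mid\epsilon>t\}$, while $M(t)/\bar F(t)\le E(\epsilon\mid\epsilon>t)-t$. Hardy's inequality shows that $h'/h$ and $w$ are square integrable under $F$. Hence $a$ and $b$ are bounded and continuous, and they vanish at $-\infty$.

As $t\to-\infty$, we have $f(t)\le\{\mathcal IF(t)\}^{1/2}$, $w(t)=O(|t|)$ and $t^2F(t)\to0$, so that $wf\to0$. Integration by parts gives

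$$a(c)=w(c)f(c)+\int_{-\infty}^ch\,d(-w\bar F),\qquad c\le\tau,\ c<\infty. \tag{A.1}$$

For each of the three statistics $w\bar F$ is strictly decreasing, so $a>0$ on $(-\infty,\infty]$.

Second, for any vector $v$, put $y=v^TX$ and let $(X',y')$ be an independent copy of $(X,y)$. For $t\le\tau$,

$$v^TV(t)v=\min_\mu E\{G_X(t)(y-\mu)^2\}=\frac{E\{G_X(t)G_{X'}(t)(y-y')^2\}}{2G(t)}. \tag{A.2}$$

The function $v^TV(t)v$ is non-increasing and left-continuous, with limit $v^T\Sigma v$ at $-\infty$. It therefore equals $\nu_v([t,\infty])$ for a measure $\nu_v$ on $(-\infty,\infty]$. By Fubini's theorem,

$$v^T\Sigma v=\int d\nu_v,\qquad v^TAv=\int a\,d\nu_v,\qquad v^TBv=\int b\,d\nu_v. \tag{A.3}$$

In particular, $A$ and $B$ are positive definite.

## Appendix 2

### Proof of Theorem 1

The lower bounds were established in Sections 4.3-4.5, on letting $k\to\infty$ in the stratified models. For the upper bounds we need an inequality which places no restriction on $A$. For matrices of rank one, the angle bound (A.5) in its proof is Corollary 2.9 of Lin and Sinnamon (2012); we need it for arbitrary rank.

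**Lemma 1.** *Suppose that $m_1\Sigma\le B\le m_2\Sigma$ with $m_1>0$. For all symmetric matrices $0\le H_0\le H$,*

$$\mathrm{tr}(\Sigma H_0BH_0)\le\Psi(m_1/m_2)\,\mathrm{tr}(\Sigma HBH).$$

*Proof.* By a congruence we may take $\Sigma=I$. Then $\langle S,D\rangle=\mathrm{tr}(BSD)$ is an inner product on symmetric matrices. Write $\|\cdot\|$ for its norm and $\|\cdot\|_2$ for the Frobenius norm. Put $\gamma=(m_1+m_2)/\{2(m_1m_2)^{1/2}\}$. We claim that

$$-S\le D\le S\quad\text{implies}\quad\|D\|^2\le\gamma\|S\|^2. \tag{A.4}$$

Write $D=S^{1/2}\Gamma S^{1/2}$, where $\Gamma$ is a symmetric contraction. Two applications of the Cauchy-Schwarz inequality give

$$\mathrm{tr}(BD^2)=\mathrm{tr}(S^{1/2}BS^{1/2}\,\Gamma S\Gamma)\le\{\mathrm{tr}(BSBS)\}^{1/2}\|S\|_2\le\|BS\|_2\|S\|_2 .$$

Since $B^2+m_1m_2I\le(m_1+m_2)B$, we also have

$$2(m_1m_2)^{1/2}\|BS\|_2\|S\|_2\le\mathrm{tr}(B^2S^2)+m_1m_2\,\mathrm{tr}(S^2)\le(m_1+m_2)\,\mathrm{tr}(BS^2).$$

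This proves (A.4).

Let $H_1,H_2\ge0$ have norm one. Applying (A.4) to $S=H_1+H_2$ and $D=H_1-H_2$ gives $1-\langle H_1,H_2\rangle\le\gamma(1+\langle H_1,H_2\rangle)$. By homogeneity, for all $H_1,H_2\ge0$,

$$\langle H_1,H_2\rangle\ge-\rho^2\|H_1\|\,\|H_2\|,\qquad\rho^2=\frac{\gamma-1}{\gamma+1}=\left(\frac{\sqrt{m_2}-\sqrt{m_1}}{\sqrt{m_2}+\sqrt{m_1}}\right)^2. \tag{A.5}$$

Taking $H_1=H_0$ and $H_2=H-H_0$, we conclude that

$$\|H\|^2\ge\|H_0\|^2-2\rho^2\|H_0\|\,\|H_2\|+\|H_2\|^2\ge(1-\rho^4)\|H_0\|^2.\qquad\square$$

**Lemma 2.** *For the log-rank statistic, $\pi^2\Sigma\le B\le\Sigma$ in $\mathcal M(\pi)$, and $\pi\Sigma\le B\le\Sigma$ in $\mathcal M_I(\pi)$. For the Gehan statistic, $\pi\,b(\tau)\Sigma\le B\le b(\tau)\Sigma$ in $\mathcal M(\pi)$.*

*Proof.* The upper bounds follow from $V\le\Sigma$. The assumption on the class is that $\int G_X\,dF\ge\pi$ almost surely. We use Chebyshev's integral inequality, which states that two non-increasing functions have non-negative covariance under any probability measure.

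For the log-rank statistic it gives $\int G_XG_{X'}\,dF\ge\pi^2$. By (A.2) and $G\le1$,

$$v^TBv\ge\tfrac12\pi^2E(y-y')^2=\pi^2v^T\Sigma v.$$

If $C$ is independent of $X$, let $j^*$ be the essential supremum of $\beta_0^TX$, and put $G_*(t)=\mathrm{pr}(C\ge t+j^*)I(t\le\tau)$. Then $G_X\ge G_*$, and $\int G_*\,dF\ge\pi$ by continuity. The first expression in (A.2) gives $V\ge G_*\Sigma$, so $B\ge\pi\Sigma$.

For the Gehan statistic, let $z=\int G\bar F^2\,dF$. Define the probability measure $d\omega=z^{-1}G\bar F^2\,dF$, and put $p(x)=\int G_x\,d\omega$. Since $G\bar F^2$ is non-increasing, Chebyshev's inequality under $F$ gives $p(X)\ge\pi$. Under $\omega$ it gives $\int G_XG_{X'}\,d\omega\ge p(X)p(X')$. Therefore, by (A.2),

$$
\begin{aligned}
v^TBv&\ge\tfrac12z\,E\{p(X)p(X')(y-y')^2\}\\
&=z\,E\{p(X)\}\min_\mu E\{p(X)(y-\mu)^2\}\ \ge\ \pi z\,E\{p(X)\}\,v^T\Sigma v.
\end{aligned}
$$

Finally, $zE\{p(X)\}=\int G^2\bar F^2\,dF=b(\tau)$. $\square$

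The matrix $A^{1/2}H_0A^{1/2}$ is an orthogonal projection, so $0\le H_0\le H$. The two lemmas now give all the finite upper bounds in Theorem 1.

## Appendix 3

### Proof of Theorem 2

Take a stratified model from Section 4.3 or 4.5 which satisfies (11) and has $r>r_0$. Apply the same lower triangular transformation to every $W_i$, so that $A_*=\mathrm{diag}(\alpha_1,\alpha_2)$ and $\Sigma_*$ has unit diagonal. Form $X_0$ from the transformed variables. The predictors are now standardized, and $\sigma_0^2=\mathrm{var}(J)+1/k$. By (11), $\theta>1$ and $\alpha_2>2$. Only $k$ remains to be chosen.

In the coordinates $(J,W_1,\ldots,W_k)$, let $\xi^{(n)}$ be $\sqrt n$ times the error of the full estimator. By (3), it converges in law to $\xi=(\xi_0,\xi_1,\ldots,\xi_k)$, whose components are independent centred normal variables. The pairs $\xi_1,\ldots,\xi_k$ have covariance matrix $A_*^{-1}B_*A_*^{-1}$, and the law of $\xi_0$ does not depend on $k$. The definition of $\theta$ gives

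$$E\{(\Sigma_*\xi_i)_2\mid\xi_{i2}\}=(1-\theta)\xi_{i2}. \tag{A.6}$$

We first prove part (i). The limit of $n\{\mathrm{ME}(\hat\beta_O)-r_0\mathrm{ME}(\hat\beta_F)\}$ is a term in $\xi_0$ plus a sum of $k$ independent, identically distributed terms. These have positive mean because $r>r_0$. The law of large numbers gives (i) for all large $k$.

Next we solve (5). Put $\ell_n=\sqrt n\lambda_n$, and note that $\sqrt n\,q_{\lambda_n}(|\beta|)=q_{\ell_n}(\sqrt n|\beta|)$. The slope of $q_\ell$ is at least $-2$, and $\alpha_2>2$. Hence the equation

$$\alpha_2(u-z)+q_\ell(|u|)\,\mathrm{sgn}(u)=0,$$

with the subgradient convention at zero, has a unique solution $u=t_\ell(z)$, which is Lipschitz in $z$ uniformly in $\ell$. This solution is odd in $z$, lies between $0$ and $z$, and vanishes when $\alpha_2|z|\le q_\ell(0)$. It is jointly continuous on $[0,\infty]\times\mathbb R$ if we put $t_\infty=0$.

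Let $\chi=1$ for the LASSO and $\chi=0$ otherwise. The important coefficients are positive and $\lambda_n=o_p(1)$. With probability tending to one, the penalty term for each of them in (5) is therefore $\chi\ell_n$. The estimating function for $J$ is $\sigma_0$ times that for $X_0$ plus the average of those for the $W_{i1}$, so its penalty term is $\chi(\sigma_0+1)\ell_n$.

By (3), $\sqrt n$ times the error of $\hat\beta_\lambda$ is $\xi^{(n)}-v(\ell_n,\xi^{(n)})+o_p(1)$, where $v(\ell,\xi)$ has components

$$v_0=\chi(\sigma_0+1)\ell/A_J,\qquad v_i=\big(\chi\ell/\alpha_1,\ \xi_{i2}-t_\ell(\xi_{i2})\big)^T,$$

and $A_J>0$ is the slope for $J$. Consequently,

$$n\{\mathrm{ME}(\hat\beta_\lambda)-\mathrm{ME}(\hat\beta_F)\}=D(\ell_n,\xi^{(n)})+o_p(1),\qquad D=D_0+\sum_{i=1}^kD_i, \tag{A.7}$$

where $D_0=\mathrm{var}(J)(v_0^2-2v_0\xi_0)$ and $D_i=v_i^T\Sigma_*v_i-2v_i^T\Sigma_*\xi_i$.

We have $E(D_0)\ge0$. Also $E(v_{i2})=0$ and $v_{i2}\xi_{i2}\ge0$, so (A.6) gives

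$$E(D_i)=\chi\ell^2/\alpha_1^2+E(v_{i2}^2)+2(\theta-1)E(v_{i2}\xi_{i2})>0\qquad(\ell>0). \tag{A.8}$$

This proves part (ii).

To prove part (iii), note that for the LASSO

$$v_i/\ell=\big(1/\alpha_1,\ \mathrm{sgn}(\xi_{i2})\min\{|\xi_{i2}|/\ell,\,1/\alpha_2\}\big)^T.$$

Thus $D_i/\{\ell(1+\ell)\}$ extends almost surely to a continuous function of $\ell\in[0,\infty]$, bounded by a constant times $1+|\xi_i|$. Its mean is positive on $(0,\infty)$ by (A.8). At $\ell=0$ the mean is $2(\theta-1)E|\xi_{i2}|/\alpha_2$, and at $\ell=\infty$ it is $1/\alpha_1^2$. The mean is therefore bounded away from zero.

Moreover, $D_0/\{\ell(1+\ell)\}\ge-c|\xi_0|$, where $c$ depends on neither $k$ nor $\ell$. The uniform law of large numbers for continuous functions on a compact set with an integrable envelope (Jennrich, 1969) now gives

$$\mathrm{pr}\left[\inf_{\ell>0}\frac{D(\ell,\xi)}{\ell(1+\ell)}>0\right]>1-\delta/2$$

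for all large $k$. For any $\ell_0>0$, the corresponding infimum over $\ell\ge\ell_0$ is a continuous function of $\xi$. The continuous mapping theorem and (A.7) give (iii), with $\delta/2$ in place of $\delta$.

To prove part (iv), choose $\ell_1>0$ such that $\mathrm{pr}(\alpha_2|\xi_{i2}|\le3\ell_1)<\delta$. For large $k$, with probability above $1-\delta/2$, fewer than $\delta k=\delta d_Z$ indices satisfy $\alpha_2|\xi_{i2}|\le3\ell_1$. By (3) and (5), a zero estimate for $W_{i2}$ requires $\alpha_2|\xi^{(n)}_{i2}|\le2\ell_n+o_p(1)$. The important estimates are non-zero with probability tending to one. Hence the event that $\ell_n<\ell_1$ and there are at least $\delta d_Z$ zeros has limiting upper probability at most $\delta/2$.

It remains to treat $\ell_n\ge\ell_1$, which for the LASSO has just been done. For the other two penalties $D_0=0$. Each $D_i$ is continuous on $[\ell_1,\infty]$ and bounded by a constant times $|\xi_i|^2$, and its mean is positive there by (A.8). The same uniform law gives $\mathrm{pr}\{\inf_{\ell\ge\ell_1}D(\ell,\xi)>0\}>1-\delta/2$ for large $k$. Applying (A.7) again completes the proof.

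## Appendix 4

### Proof of Theorem 3

We first prove the upper bound in (i), assuming $\kappa_F<\infty$. By (A.3), the matrix $\tilde B=A^{-1/2}BA^{-1/2}$ has condition number at most $\kappa_F$. For the projection $P=A^{1/2}H_0A^{1/2}$, we use the known inequality $P\tilde BP\le K(\kappa_F)\tilde B$ (see Bourin, 2006). To verify it, put $y=Pu$. If $y\neq0$, the Cauchy-Schwarz and Kantorovich inequalities give

$$u^T\tilde Bu\ge\frac{(y^Ty)^2}{y^T\tilde B^{-1}y}\ge\frac{y^T\tilde By}{K(\kappa_F)}.$$

Thus $H_0BH_0\le K(\kappa_F)HBH$, and $\mathrm{RME}\le K(\kappa_F)$.

For the lower bounds, use a stratified model with $C^\circ\sim N(0,\sigma^2)$ and

$$N_1=P_-/a_1,\qquad N_2=P_+/a_2,\qquad N_3=(a_3+b_3)^{-1/2}(1,s)^{\otimes2}.$$

Let $c_3\to-\infty$ and then $\sigma\to0$. By dominated convergence, $a_3$ and $b_3$ tend to zero, and $b_g/a_g$ tends to a positive limit $x_g$ for $g=1,2$. Hence

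$$(a_3+b_3)^{1/2}\Sigma_*\to(1,s)^{\otimes2},\qquad A_*\to I,\qquad B_*\to x_1P_-+x_2P_+.$$

Label strata 1 and 2 so that $x_1\ge x_2$. The limit is of Type II, and therefore

$$\sup\mathrm{RME}\ge K(x_1/x_2). \tag{A.9}$$

For the log-rank and Buckley-James statistics, $x_g=b(c_g)/a(c_g)$, and the choice of $c_1,c_2$ gives the lower bound $K(\kappa_F)$. Adding a fourth stratum with $N_4=0$, $c_4$ large and $p_4$ close to one leaves (7) unchanged. It makes the overall censoring rate arbitrarily small, which proves (i).

To prove (ii), note from (6) that $\kappa_F=1$ if and only if $h'/h=cw$ for a constant $c>0$. When $w=1$, this says that $\log h$ is linear, which characterizes the extreme value laws. For the Buckley-James weight, $w'=hw-1$. The condition gives $f'/f=cw-h$, and so

$$(f'/f)'=c(hw-1)-cwh=-c.$$

Thus $F$ is normal. Conversely, a normal law with variance $1/c$ satisfies $h'/h=cw$.

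To prove (iii), let $a^\circ$ and $b^\circ$ be the functions (6) for the weight $\bar F$. They are positive by (A.1). Take $c_1<c_2=0$ and $(p_1,p_2,p_3)=(1-\eta,\eta,1)/2$, where $\eta^2=b^\circ(c_1)$. In the limit used above, the Gehan weight is $\bar F/2$ below $c_1$ and $\eta\bar F/2$ between $c_1$ and $0$. The limiting values therefore satisfy

$$2a_1=a^\circ(c_1),\qquad4b_1=\eta^2,\qquad2a_2=(1-\eta)a^\circ(c_1)+\eta a^\circ(0),\qquad4b_2\le2\eta^2.$$

By the Cauchy-Schwarz inequality in (6),

$$\frac{x_1}{x_2}\ge\frac{\eta\,a^\circ(0)}{2a^\circ(c_1)}\ge\frac{a^\circ(0)}2\left\{\int_{-\infty}^{c_1}(h'/h)^2\,dF\right\}^{-1/2}.$$

The right-hand side tends to infinity as $c_1\to-\infty$, and (A.9) gives (iii).

To prove (iv), we may take $F=\Phi$. For the log-rank statistic, (A.1) gives $b/a\le\Phi/\phi$, which tends to zero at $-\infty$. Hence $\kappa_F=\infty$. For the Gehan statistic, add the fourth stratum and let $p_4\to1$ and $c_4\to\infty$. The overall censoring rate tends to zero, and $x_g\to b^\circ(c_g)/a^\circ(c_g)$. By (A.1), $b^\circ/a^\circ\le\Phi/\{(1-\Phi)\phi\}$, which also tends to zero at $-\infty$. Thus $x_1/x_2$ is unbounded, and (A.9) completes the proof.

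## References

Bourin, J.-C. (2006) "Matrix Versions of Some Classical Inequalities," *Linear Algebra and its Applications*, **416**, 890-907.

Cai, T., Huang, J. and Tian, L. (2009) "Regularized Estimation for the Accelerated Failure Time Model," *Biometrics*, **65**, 394-404.

Fan, J. and Li, R. (2001) "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, **96**, 1348-1360.

Huang, F. (2003) "A Prediction Error Property of the Lasso Estimator and Its Generalization," *Australian and New Zealand Journal of Statistics*, **45**, 217-228.

Jennrich, R. I. (1969) "Asymptotic Properties of Non-Linear Least Squares Estimators," *The Annals of Mathematical Statistics*, **40**, 633-643.

Johnson, B. A. (2008) "Variable Selection in Semiparametric Linear Regression With Censored Data," *Journal of the Royal Statistical Society, Ser. B*, **70**, 351-370.

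Johnson, B. A., Lin, D. Y. and Zeng, D. (2008) "Penalized Estimating Functions and Variable Selection in Semiparametric Regression Models," *Journal of the American Statistical Association*, **103**, 672-680.

Jun, S. J. and Pinkse, J. (2009) "Adding Regressors to Obtain Efficiency," *Econometric Theory*, **25**, 298-301.

Knight, K. and Fu, W. (2000) "Asymptotics for Lasso-Type Estimators," *The Annals of Statistics*, **28**, 1356-1378.

Leeb, H. and Pötscher, B. M. (2008) "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator," *Journal of Econometrics*, **142**, 201-211.

Lin, M. and Sinnamon, G. (2012) "The Generalized Wielandt Inequality in Inner Product Spaces," arXiv:1201.6294.

Ritov, Y. (1990) "Estimation in a Linear Regression Model With Censored Data," *The Annals of Statistics*, **18**, 303-328.

Rosset, S. and Zhu, J. (2004) "Corrected Proof of the Result of 'A Prediction Error Property of the Lasso Estimator and Its Generalization' by Huang (2003)," *Australian and New Zealand Journal of Statistics*, **46**, 505-510.

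Tsiatis, A. A. (1990) "Estimating Regression Parameters Using Linear Rank Tests for Censored Data," *The Annals of Statistics*, **18**, 354-372.

Wang, H. and Leng, C. (2007) "Unified LASSO Estimation by Least Squares Approximation," *Journal of the American Statistical Association*, **102**, 1039-1048.

Xu, J., Leng, C. and Ying, Z. (2010) "Rank-Based Variable Selection With Censored Data," *Statistics and Computing*, **20**, 165-176.

Ying, Z. (1993) "A Large Sample Study of Rank Estimation for Censored Regression Data," *The Annals of Statistics*, **21**, 76-99.
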